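# How Many Random Environments Can One Policy Handle? A Quadratic Gap in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust policy must work in many environments at once. Finding one is NP-hard in the worst case, yet policy gradient methods do well in experiments on randomly generated environments. This paper determines how far success on random instances can extend. We consider $M$ independent random goal-reaching environments with deterministic transitions, effective horizon $H$, and a large common state space. We first prove that one stationary policy can achieve cost $o(H)$ in all of them up to $M=H^{2+o(1)}$, and no further. We then prove that for stable algorithms, which include local algorithms, low-degree polynomials, and any bounded number of epigraph policy gradient steps, the threshold is $M=H^{1+o(1)}$. Between the thresholds, these algorithms incur nearly the largest possible cost although a nearly perfect policy exists. In part of this range, we also show that the epigraph objective has a local minimum of nearly maximal cost close to any prescribed deterministic policy.

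## 1 Introduction

A controller intended for an uncertain world is often trained against a collection of sampled simulators. A robust Markov decision process (RMDP) with a finite uncertainty set models this practice by asking for one policy whose cumulative cost is small in every simulator.

Kitamura et al. (2025) proposed EpiRC-PGS for this problem and its constrained extension. Its policy update follows the gradient of a single worst environment, and its analysis asserted that all stationary points of the resulting objective are optimal. An erratum withdrew this assertion, and Kitamura et al. (2026) gave counterexamples and NP-hardness results.

Those negative results use specially designed instances. They leave untouched the original experiments, in which the algorithm succeeds on independently sampled, nearly deterministic environments. This suggests the following question:

> *How many independent random environments can one stationary policy handle, and can policy gradient find such a policy?*

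We answer it for a deterministic goal-reaching version of that ensemble, through three contributions.

**Capacity of stationary policies (Section 3).** One policy can handle about $H^2$ environments. Trajectories of a random deterministic system merge, so an environment with $n$ states imposes only about $n/H^2$ requirements on the $n$ decisions of a policy.

**Limits of stable algorithms (Section 4).** An algorithm whose output changes little when a few transitions are redrawn can handle only about $H$ environments. A simple backward search attains this limit. The main tool is a large-deviation bound for many correlated policies acting in one random environment.

**Local minima on typical instances (Section 5).** In part of the range between the two thresholds, the withdrawn assertion fails with high probability, and its error is nearly the entire range of the objective.

| Number of environments $M=H^\beta$ | $\beta<1$ | $1<\beta<2$ | $\beta>2$ |
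|---|:-:|:-:|:-:|
| Best stationary policy | ✓ | ✓ | ✗ |
| Best stable algorithm | ✓ | ✗ | ✗ |

*Table 1: Worst-case return on random instances. "✓" means $o(H)$ and "✗" means $(1-o(1))H$, as the number of states and then $H$ tend to infinity.*

To our knowledge, these are the first results that separate existence from algorithmic attainability on random RMDPs. Appendix A discusses earlier work and the origins of our techniques.

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown.

### 2.1 Random Uncertainty Sets

Let $\gamma$ be the discount factor and $H=(1-\gamma)^{-1}$. Fix $\theta\in(1,2)$ and $\beta>0$, and set
$$p=H^{-\theta},\qquad M=\lceil H^\beta\rceil .$$
The state space is $[n]\cup\{g\}$ and the actions are $\{1,2\}$. The goal $g$ is absorbing and has cost $0$. All other states have cost $1$. The initial distribution is uniform, so it has the full support required by Kitamura et al. (2025).

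A random *environment* gives each *edge* $(s,a)\in[n]\times\{1,2\}$ one fixed successor. The successors are independent and follow the *successor law*: $g$ with probability $p$, and a uniform element of $[n]$ otherwise. The uncertainty set $\mathcal U$ consists of $M$ independent environments. Since $p\ll1/H$, a policy chosen without looking at the instance rarely reaches the goal within the horizon.

Throughout, $\eta>0$ is an arbitrarily small constant, and $H$ is fixed and sufficiently large in terms of $\theta,\beta,\eta$. From now on, "w.h.p." and $o(\cdot)$ refer to $n\to\infty$. Constants $C$ and those hidden in $O(\cdot)$ do not depend on $H$ or $n$. Those in $O_H(\cdot)$ and $\Omega_H(\cdot)$ may depend on everything except $n$.

### 2.2 Policies and the Epigraph Objective

Let $\Pi$ be the set of stationary randomized policies, with distance
$$d(\pi,\pi')=\frac1n\sum_{s\in[n]}|\pi(s,1)-\pi'(s,1)|.$$
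Let $\tau$ be the hitting time of $g$ from a uniform start in $[n]$. The *score* of $\pi$ in environment $i$ is $R_i(\pi)=\mathbb E[\gamma^\tau]\in[0,1]$, and $R_{\mathcal U}(\pi)=\min_iR_i(\pi)$. The worst-case return and the epigraph objective with threshold $b_0$ are
$$J_{\mathcal U}(\pi)=\tfrac n{n+1}H\,(1-R_{\mathcal U}(\pi)),\qquad \Delta_{b_0}(\pi)=J_{\mathcal U}(\pi)-b_0 .$$
If $J_i$ is the return in environment $i$, the policy update of EpiRC-PGS is
$$\pi^{(t+1)}=\operatorname{Proj}_\Pi\big(\pi^{(t)}-\alpha\nabla J_{i_t}(\pi^{(t)})\big),\qquad i_t\in\arg\max_iJ_i(\pi^{(t)}).\tag{1}$$

### 2.3 Stable Algorithms

**Definition 1.** Let $\mathscr A$ map an instance $\mathcal U$ and an independent seed $\omega$ to a policy. Obtain $\mathcal U'$ by choosing each state of $[n]$ independently with probability $\varrho_n$ and redrawing all its $2M$ successors. We call $\mathscr A$ *stable* if, for some $\varrho_n\to0$ with $n\varrho_n\to\infty$,
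$$\mathbb E\,d\big(\mathscr A(\mathcal U,\omega),\mathscr A(\mathcal U',\omega)\big)\to0 .$$

**Remark 1 (Examples).** An algorithm is stable if its output at each state depends only on a bounded-radius neighborhood of that state.

Low-degree algorithms are also stable. Suppose $\pi(s,1)$ is the clipping to $[0,1]$ of a function $f_s$ that is a sum of terms, each depending on at most $D_n=o(n)$ states, with $\sum_s\mathbb Ef_s^2=O_H(n)$. The Efron–Stein decomposition gives $\mathbb E(f_s(\mathcal U)-f_s(\mathcal U'))^2\le2D_n\varrho_n\mathbb Ef_s^2$, so we can take $\varrho_n=(nD_n)^{-1/2}$.

## 3 Capacity of Stationary Policies

This section locates the threshold for the existence of a good policy. Our first lemma shows how much score can be gained by changing a fraction $\delta$ of the decisions. Its proof is in Appendix C.1.

**Lemma 1 (Existence).** Let $0<\delta\le1$ and $0<x\le\log H$ be independent of $n$ and satisfy
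$$x\,(M+1/p)\log^{12}H\le\delta H^2.\tag{2}$$
Fix a deterministic policy $\pi^\circ$. W.h.p., some deterministic $\pi$ has $d(\pi,\pi^\circ)\le\delta$ and
$$R_{\mathcal U}(\pi)\ge(1-e^{-x})(1-9/\log H).$$

We state the converse in a form that also covers partly redrawn environments. Let $U(s,u)$ be independent samples of the successor law, indexed by $s\in[n]$ and letters $u$ of a countable alphabet. A *selection* $y$ chooses one letter per state, and its score $R(y)$ is that of the dynamics $s\mapsto U(s,y(s))$. A deterministic policy is a selection whose letters are actions.

Let $d$ also denote normalized Hamming distance, and put $L=\lceil2H\log H\rceil$. The *crowding* of selections $y_1,\dots,y_K$ is
$$\Xi=\max_k\frac1K\sum_{k'=1}^K\min\Big\{L,\frac1{d(y_k,y_{k'})}\Big\}.$$
Each summand measures how long two selections tend to travel together after meeting. A single selection has $\Xi=L$.

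**Lemma 2 (Large deviations).** For any fixed selections $y_1,\dots,y_K$ and any $\kappa>0$,
$$\Pr\Big[\frac1K\sum_kR(y_k)>H^{1+\eta}(\kappa\,\Xi+p)\Big]\le(n+1)^{C'}e^{-\kappa n},$$
where $C'$ depends only on $K$ and $H$.

The proof is in Appendix C.2. The two lemmas place the threshold at $\beta=2$, as we verify in Appendix C.3:

**Theorem 1 (Capacity).**

(i) If $\beta<2$, then w.h.p. some deterministic policy has $R_{\mathcal U}(\pi)\ge1-10/\log H$.

(ii) For every $\beta$, w.h.p. all $\pi\in\Pi$ satisfy $R_{\mathcal U}(\pi)\le H^\eta(H^2/M+Hp)$.

## 4 Limits of Stable Algorithms

Theorem 1 does not provide an efficient way to find its policy. The next theorem determines the best score of a stable algorithm up to a factor $H^\eta$.

**Theorem 2 (Algorithmic threshold).**

(i) A stable algorithm with running time $O_H(n)$ returns, w.h.p., a policy with
$$R_{\mathcal U}(\pi)\ge\Big(1-\frac{C\log H}H\Big)\frac H{H+\min\{100M,\,1/p\}}.$$

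(ii) The output of every stable algorithm satisfies, w.h.p.,
$$R_{\mathcal U}(\pi)\le H^{1+\eta}(1/M+p).\tag{3}$$

The proof is in Appendix C.4. For (ii), we redraw the instance gradually, so that a successful stable algorithm traces a path of good selections. Every such path contains a family of about $L$ members with crowding $O(\log^2H)$ that can be described by $O(n\log^2H)$ bits. Describing this family costs little more than describing one policy. However, Lemma 2 makes it about $H$ times more expensive, in the exponent, for the whole family to be good.

The update (1) selects $i_t$ discontinuously, but a union bound over its choices gives the following result (Appendix C.5).

**Corollary 1.** Run EpiRC-PGS with exact evaluations, an initial policy independent of $\mathcal U$, a step size $\alpha=O_H(n)$, and any total number of updates independent of $n$. W.h.p. every iterate satisfies (3). In particular, if $1<\beta<2$, every iterate has suboptimality at least $(1-11/\log H)H$.

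## 5 Local Minima of the Epigraph Objective

Corollary 1 restricts the number of updates. We now give an obstruction that concerns the landscape itself. Its proof is in Appendix C.6.

**Theorem 3 (Typical local minima).** Let $\theta\le\beta<2$, and fix a deterministic policy $\pi^\circ$. W.h.p., $\Delta_{b_0}$ has a local minimizer $\bar\pi$ over $\Pi$ with
$$d(\bar\pi,\pi^\circ)\le H^{\eta-1}pM\qquad\text{and}\qquad R_{\mathcal U}(\bar\pi)\le H^{1+\eta}p .$$
Moreover, on every continuous path from $\bar\pi$ to a better policy, $\Delta_{b_0}$ reaches at least $\Delta_{b_0}(\bar\pi)+H^2p$.

**Remark 2 (Comparison with the worst case).** For small $\eta$, both displayed bounds vanish as $H$ grows, while the barrier $H^2p$ diverges. By Theorem 1(i), $\bar\pi$ is a stationary point whose suboptimality is nearly $H$. Hence the inequality in Theorem 4 of Kitamura et al. (2025) fails on almost all instances of this ensemble, whatever constant it is given.

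## 6 Conclusion and Limitations

We showed that a stationary policy can handle about $H^2$ random deterministic environments (Theorem 1), whereas stable algorithms can handle about $H$ (Theorem 2). The failure of the epigraph approach therefore does not require a specially designed instance (Corollary 1 and Theorem 3).

**Limitations and future work.** Hardness for stable algorithms is evidence of computational hardness, but it does not exclude all polynomial-time algorithms (Li and Schramm, 2024). In particular, we do not analyze polynomially many updates (1) from the uniform policy. Whether (1) succeeds for $\beta<1$ is also open.

Our ensemble idealizes the finite-set experiment of Kitamura et al. (2025). That experiment has $M=5$ and $H=200$, on the easy side of Table 1, but it uses seven states, random costs, and Dirichlet transitions. Our existence proof relies on determinism, and it would be useful to know how much transition noise the gap tolerates.

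## A Additional Related Work

**Hardness of RMDPs.** Wiesemann et al. (2013) proved that evaluating a policy is NP-hard for general uncertainty sets. For finite sets, where evaluation is easy, Li (2025) and Kitamura et al. (2026) proved hardness of optimization. These are the closest earlier results, and all concern worst-case instances. Our ensemble is a goal-reaching variant of the Garnet model (Archibald et al., 1995). Rubin and Ringel (2026) apply spin-glass theory to a different reinforcement learning problem and find that its landscape can be benign.

**Overlap gaps.** Ruling out algorithms by forbidding configurations of solutions is due to Gamarnik and Sudan (2017), and doing so across correlated instances is due to Chen et al. (2019). Huang and Sellke (2025a) introduced tree-shaped configurations. We borrow the reversible-chain argument in Appendix C.4 from Huang and Sellke (2025b). Extracting a dyadic tree from a path is familiar in percolation theory (e.g., Ráth, 2015).

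**Other techniques.** Lemma 5 is one round of the spread lemma (Alweiss et al., 2021; Frankston et al., 2021), proved by the planting argument of Mossel et al. (2025). The recursion behind Lemma 2 has the form of selection with recombination in population genetics. Its mechanism, that recombination keeps correlations weak, is the idea of quasi-linkage equilibrium (Kimura, 1965).

## B Useful Lemmas

Given independent uniform $u_s\in[0,1]$, let $\pi^u$ be the deterministic policy that takes action $1$ exactly when $u_s<\pi(s,1)$. Then $d(\pi^u,\pi'^u)$ is an average of $n$ independent indicators and has mean $d(\pi,\pi')$.

**Lemma 3 (Rounding).** Fix $\varepsilon>0$. W.h.p. over $\mathcal U$, every $\pi\in\Pi$ satisfies $\Pr_u[\max_i|R_i(\pi^u)-R_i(\pi)|>\varepsilon]\le\varepsilon$.

*Proof.* Truncate all scores at a fixed time $t$ with $\gamma^t\le\varepsilon/4$, and consider one environment. In expectation, only $O_H(1)$ starts admit an action sequence of length $t$ that repeats a non-goal state. From every other start, the expected truncated score of $\pi^u$ equals that of $\pi$.

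Similarly, in expectation only $O_H(n)$ pairs of starts can reach a common non-goal state within $t$ steps. All other pairs have truncated scores that are independent over $u$. Thus w.h.p. the bias and the variance are $o(1)$, uniformly in $\pi$, and Chebyshev's inequality applies. ∎

Let $D=\lceil\log_2L\rceil$. An *$r$-tree* in a metric space is a family $(y_v)_{v\in\{0,1\}^D}$ such that, whenever the longest common prefix of $v\ne v'$ has length $j$,
$$\frac{r2^{-j}}{16D}\le d(y_v,y_{v'})\le4r2^{-j}.\tag{4}$$
Its *root* is $y_{0\dots0}$.

**Lemma 4 (Trees in paths).** Let $1/H\le r\le1/4$ and $\zeta=r2^{-D}/(16D)$.

(a) Suppose a finite sequence has steps of length at most $\zeta$ and reaches distance at least $r$ from its first point. Then it contains an $r$-tree rooted at that point, satisfying (4) with $8$ and $3$ in place of $16$ and $4$.

(b) An $r$-tree of selections has crowding at most $1+8D^2/r$.

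(c) At most $\exp(O(rn\log^2H))$ families of deterministic policies with a given root satisfy the upper bounds in (4).

*Proof.* (a) Put $r_j=r((1-1/D)/2)^j$, so that $r2^{-j}/4\le r_j\le r2^{-j}$ for $j\le D$. A *$j$-piece* is a stretch of the sequence that starts at a point $y$ and ends at the first later point at distance at least $r_j$ from $y$. It lies within distance $r_j+\zeta$ of $y$.

For $j<D$, we find two $(j+1)$-pieces inside any $j$-piece. The first starts at $y$. The second starts immediately after the last point of the piece whose distance from $y$ is less than $r_j-r_{j+1}-\zeta$. This start is at distance less than $r_j-r_{j+1}$ from $y$, so the second piece ends no later than its parent. Comparing distances from $y$, the two pieces are separated by at least
$$r_j-2r_{j+1}-2\zeta=r_j/D-2\zeta\ge r2^{-j}/(8D).$$
Recurse from the initial $0$-piece and take the starts of the $D$-pieces. The upper bound holds because $2(r_j+\zeta)\le3r2^{-j}$.

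(b) A member contributes $L/2^D\le1$ to its own crowding. The members with common prefix length $j$ form a fraction $2^{-j-1}$ of the family and contribute at most $8D/r$.

(c) For each prefix $v$ of length $j$, member $v10\dots0$ is within distance $4r2^{-j}$ of member $v00\dots0$. A Hamming ball of radius $a\le1$ has at most $\exp(na\log(e/a))$ points. The logarithm of the count is therefore at most $\sum_{j<D}4rn\log(e2^j/(4r))=O(rn\log^2H)$. ∎

**Lemma 5 (Approximate covering).** Let $V$ contain each element of a finite set independently with probability $p$. Let $A,A'$ be independent random subsets with law $\lambda$, and suppose $\Pr[|A\cap A'|=j]\le4(p/2)^j$ for all $j\ge t$. With probability at least $1-6\cdot2^{-t/2}$, some set in the support of $\lambda$ has fewer than $t$ elements outside $V$.

*Proof.* Take $A$ independent of $V$ and put $W=V\cup A$. Relative to the law of $V$, the law of $W$ has density $Z(W)=\sum_{A'\subseteq W}\lambda(A')p^{-|A'|}$. Hence $\Pr[Z(W)\le\varepsilon]\le\varepsilon$.

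Let $Z'$ be the part of this sum with $|A'\cap A|\ge t$, and take $\varepsilon^2=8\cdot2^{-t}$. Then
$$\mathbb EZ'=\sum_{j\ge t}p^{-j}\Pr[|A\cap A'|=j]\le\varepsilon^2 .$$
So $Z(W)>\varepsilon\ge Z'$ with probability at least $1-2\varepsilon$. In that case some $A'\subseteq V\cup A$ in the support has $|A'\cap A|<t$. ∎

**Lemma 6 (Change of measure).** If $\mathrm{KL}(P\|Q)\le\kappa$ and $0\le f\le1$, then $|\mathbb E_Pf-\mathbb E_Qf|\le2\sqrt{\kappa\operatorname{Var}_Pf}+\kappa$.

*Proof.* Sum $f-\mathbb E_Pf$ against $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$. Apply Cauchy–Schwarz and the standard bound $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. ∎

## C Missing Proofs

### C.1 Proof of Lemma 1

Put $\ell=\lfloor H/\log H\rfloor$, $m=n/\ell^2$, and $N=\lceil\exp(xm\log^2H)\rceil$. Call a policy *good* for an environment if its score there is at least $(1-e^{-x})(1-9/\log H)$.

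**Claim.** Any fixed group of $N$ deterministic policies with pairwise distances at least $\delta/4$ contains a good policy for one random environment with probability $1-o(1)$, uniformly over groups.

We first derive the lemma from the claim. The Gilbert–Varshamov bound gives $e^{\delta n/10}$ policies that agree with $\pi^\circ$ outside $\lfloor\delta n\rfloor$ fixed states and have pairwise distances at least $\delta/4$. Reveal the environments one at a time, keeping only the good policies.

Before each revelation, split the survivors into groups of size $N$, discarding the remainder. By the claim and Markov's inequality, w.h.p. at least half of the groups keep a member. Thus each round retains at least a fraction $1/(4N)$. Condition (2) gives $M\log(4N)\le\delta n/10$, so some policy survives all $M$ rounds.

To prove the claim, generate the environment in two stages. First give each edge a uniform successor $T(s,a)\in[n]$. Then redirect to $g$ a set $V$ that contains each edge independently with probability $p$.

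**Step 1: a few edges serve many starts.** For a fixed $\pi$, the map $f(s)=T(s,\pi(s))$ is uniformly random. Let $I_\pi=f^\ell([n])$. Mark each state independently with probability $x/\ell$, and put
$$A_\pi=\{(s,\pi(s)):s\in I_\pi\text{ is marked}\}.$$
Assign each start $s$ to the edge at the first marked state among $f^\ell(s),\dots,f^{2\ell-1}(s)$, if there is one. This edge belongs to $A_\pi$. Call an edge *light* if at most $\ell^2\log H$ starts are assigned to it. We show that w.h.p. the following hold:

- (a) $I_\pi$ splits into at most $7m$ disjoint $f$-paths of at most $\ell$ states each.
- (b) $|A_\pi|\le4xm$.
- (c) At least $(1-e^{-x})(1-5/\log H)n$ starts are assigned to light edges.

The image sizes of $f$ and the counts in (b) and (c) are sums of bounded functions of bounded-radius neighborhoods in the marked graph of $f$. The sizes of these neighborhoods have bounded second moments. The Efron–Stein inequality therefore gives variance $O_H(n)$, and it suffices to estimate expectations.

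For fixed $j$, we have $\mathbb E|f^j([n])|/n\to a_j$, where $a_0=1$ and $a_{j+1}=1-e^{-a_j}$ (Flajolet and Odlyzko, 1990). Since $1/a_{j+1}\ge1/a_j+1/2$, we get $a_\ell\le2/\ell$ and $a_\ell-a_{\ell+1}\le a_\ell^2/2\le2/\ell^2$. Hence w.h.p.
$$|I_\pi|\le3n/\ell,\qquad|I_\pi\setminus f(I_\pi)|\le3m,$$
and (b) holds.

For (a), follow $f$ from each state of $I_\pi\setminus f(I_\pi)$, stopping just before a state that is already covered. The uncovered states of $I_\pi$ lie on cycles, whose expected number is $O(\log n)$. Cutting all paths and cycles into stretches of at most $\ell$ states gives at most $6m+o(n)$ paths.

For (c), a given start is assigned with probability at least $1-e^{-x}-o(1)$. Condition on its first $2\ell$ states and their marks. The expected number of starts whose first $2\ell$ states meet these is at most $4\ell^2$. So the assigned edge is light with conditional probability at least $1-4/\log H$.

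**Step 2: different policies have nearly disjoint images.** Put $w=m\log^4H$. We show that w.h.p. any two distinct members of the group that satisfy (a) have
$$|I_\pi\cap I_{\pi'}|\le w\log^2H/\delta.\tag{5}$$
Fix the starts and lengths of the paths of both policies, for which there are $\exp(O(m\log H))$ choices. Expose the $\pi$-paths and then the $\pi'$-paths, aborting if either policy repeats one of its own states. The non-initial states of the $\pi$-paths form a prefix of an i.i.d. uniform sequence of length $\lfloor7m\ell\rfloor$.

Call a common state an *entry* if it begins a $\pi'$-path or is reached by a newly exposed edge. The number of entries is stochastically at most $7m$ plus a binomial variable of mean at most $(7m\ell)^2/n=49m$. It exceeds $w$ with probability at most $e^{-w}$.

Every common state lies in a run that begins at an entry and follows a $\pi$-path. The two policies agree at every state of a run except possibly the last. Suppose there are at most $w$ entries and (5) fails. Deleting the two ends of each run leaves at most $w$ disjoint intervals of the i.i.d. sequence. They consist of agreement states and have total length at least $w\log^2H/\delta-2w$. A union bound over the endpoints shows that this has probability at most
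$$\exp(O(w\log H))\,(1-\delta/4)^{w\log^2H/\delta-2w}\le e^{-w}.$$
Since $N^2\le\exp(3m\log^3H)$, a union bound over pairs and path choices proves (5).

**Step 3: covering by goal edges.** By Steps 1 and 2 and Markov's inequality, w.h.p. $T$ has two properties. First, (5) holds. Second, a uniform member of the group with fresh marks satisfies (a)–(c) with probability at least $3/4$. Fix such a $T$, and let $\lambda$ be the law of $A_\pi$ conditioned on (a)–(c). Put $t=xm/\log^3H$.

For distinct policies satisfying (a), with independent marks, $|A_\pi\cap A_{\pi'}|$ is dominated by a binomial variable of mean $\bar m=(m\log^6H/\delta)(x/\ell)^2$. Condition (2) gives $e\bar m/t\le p/2$. Also $1/N\le(p/2)^{4xm}$. The conditioning increases probabilities for a pair by a factor of at most $2$. Thus independent $A,A'\sim\lambda$ satisfy
$$\Pr[|A\cap A'|=j]\le2\big(1/N+(e\bar m/j)^j\big)\le4(p/2)^j\qquad(t\le j\le4xm),$$
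and larger intersections are impossible.

By Lemma 5, w.h.p. some $A_\pi$ satisfying (a)–(c) has fewer than $t$ edges outside $V$. The missing light edges account for at most
$$t\ell^2\log H=xn/\log^2H\le2(1-e^{-x})n/\log H$$
starts. Every other start counted in (c) reaches $g$ within $2\ell$ steps. Since $\gamma^{2\ell}\ge1-2/\log H$, the policy $\pi$ is good. ∎

### C.2 Proof of Lemma 2

**Step 1: reduction to a recursion for distributions.** Label each $s\in[n]$ by the vector $h(s)\in\{1,\dots,L,\infty\}^K$ of its hitting times under the $K$ selections, recording times above $L$ as $\infty$. Let $\rho$ be the empirical law of the labels. Let $\sigma(s)$ be the partition of $[K]$ according to the letters $y_k(s)$.

For a law $\nu$ on vectors indexed by $[K]$, define $\mathcal Q_\sigma\nu$ as follows. Draw an independent sample of $\nu$ for each block of $\sigma$, and read the coordinates of that block from it. Let $\mathcal B_\sigma\rho$ be the law obtained from $\mathcal Q_\sigma(p\delta_{\mathbf0}+(1-p)\rho)$ by adding one to every coordinate and truncating as above. Let $\mathcal Q$ and $\mathcal B$ be the averages of $\mathcal Q_{\sigma(s)}$ and $\mathcal B_{\sigma(s)}$ over $s\in[n]$.

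A fixed candidate labeling $h$ with empirical law $\rho$ satisfies the hitting-time recursion with probability exactly $\prod_s(\mathcal B_{\sigma(s)}\rho)(h(s))$. For each $\sigma$, fix the empirical law $\rho^\sigma$ of the labels on the $n_\sigma$ states with partition $\sigma$. These laws determine $\rho$. By the method of types and the convexity of KL divergence, the sum of the products over all such labelings is at most
$$\exp\Big(-\sum_\sigma n_\sigma\,\mathrm{KL}(\rho^\sigma\|\mathcal B_\sigma\rho)\Big)\le\exp\big(-n\,\mathrm{KL}(\rho\|\mathcal B\rho)\big).$$
There are at most $(n+1)^{C'}$ choices of $(\rho^\sigma)$. It therefore suffices to bound the average score assuming $\mathrm{KL}(\rho\|\mathcal B\rho)\le\kappa$.

Let $\rho_t$ be the law of $z=(\mathbb 1\{h_k\le t\})_{k\in[K]}$ under $\rho$. Then $\rho_0=\delta_{\mathbf0}$, and data processing gives
$$\mathrm{KL}\big(\rho_t\,\big\|\,\mathcal Q(p\delta_{\mathbf1}+(1-p)\rho_{t-1})\big)\le\kappa\qquad(1\le t\le L).\tag{6}$$
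For a tuple $\mathbf k\in[K]^r$, with repeats allowed, let $e_t(\mathbf k)$ be the total variation distance between the laws of $z_{\mathbf k}$ under $\rho_t$ and under $\mathcal Q\rho_{t-1}$. Put $E(\mathbf k)=\sum_{t=1}^Le_t(\mathbf k)$. Since $\mathcal Q$ preserves one-coordinate marginals, telescoping gives
$$R(y_k)\le\rho_L(z_k=1)+\gamma^L\le E(k)+p.\tag{7}$$

**Step 2: the errors control all correlations.** In this step, constants may depend on the tuple length. For nonempty $B\subseteq[r]$, let $c_t(B)$ be the joint cumulant of $(z_{k_i})_{i\in B}$ under $\rho_t$. For a uniform $s$, let $\chi_B$ indicate that all $k_i$ with $i\in B$ lie in one block of $\sigma(s)$. Put $q_B=\Pr[\chi_B=0]$, and note that $q_B\ge d(y_{k_i},y_{k_{i'}})$ for all $i,i'\in B$.

Conditional on $s$, the corresponding cumulant under $\mathcal Q_{\sigma(s)}\rho_{t-1}$ is $\chi_Bc_{t-1}(B)$. By the law of total cumulance (Brillinger, 1969), the cumulant under $\mathcal Q\rho_{t-1}$ is
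$$\sum_{\mathcal P\text{ partition of }B}\operatorname{cum}(\chi_F:F\in\mathcal P)\prod_{F\in\mathcal P}c_{t-1}(F).$$
The one-block partition contributes $(1-q_B)c_{t-1}(B)$. For any other partition, replacing one $\chi_F$ by $\chi_F-1$ leaves the coefficient unchanged, so the coefficient has absolute value at most $Cq_F$.

Cumulants of $\{0,1\}$-valued variables are bounded and are Lipschitz in total variation. Therefore
$$|c_t(B)|\le(1-q_B)|c_{t-1}(B)|+C\sum_{\emptyset\ne F\subsetneq B}q_F|c_{t-1}(F)|+Ce_t(\mathbf k).$$
All $c_0(B)$ vanish. Summing over time and inducting on $|B|$ yields, for every $t\le L$,
$$|c_t(B)|+q_B\sum_{t'<t}|c_{t'}(B)|\le CE(\mathbf k).$$
In particular, $\sum_{t=1}^L|c_t(B)|\le C\min\{L,1/q_B\}E(\mathbf k)$.

Apply this to a concatenation $\mathbf{kk}'$. The covariance of a monomial in $z_{\mathbf k}$ with a monomial in $z_{\mathbf k'}$ is a sum of products of cumulants, and every product contains a block that meets both tuples. Expanding in monomials, any $[0,1]$-valued functions $\phi_t,\phi'_t$ therefore satisfy
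$$\sum_{t=1}^L\big|\operatorname{Cov}_{\rho_t}(\phi_t(z_{\mathbf k}),\phi'_t(z_{\mathbf k'}))\big|\le C\,W(\mathbf k,\mathbf k')\,E(\mathbf{kk}'),\tag{8}$$
where $W(\mathbf k,\mathbf k')=\sum_{i,i'}\min\{L,1/d(y_{k_i},y_{k'_{i'}})\}$.

**Step 3: the correlations control the errors.** Let $\lambda_0$ be uniform on $[K]$. Define measures $\lambda_j$ on tuples of length $2^j$ by
$$\lambda_{j+1}(\mathbf{kk}')=\lambda_j(\mathbf k)\lambda_j(\mathbf k')\frac{W(\mathbf k,\mathbf k')}{4^j\,\Xi}.$$
By induction and the definition of $\Xi$, every one-coordinate marginal of $\lambda_j$ is at most $\lambda_0$. In particular, $\lambda_j$ has mass at most one. Put $X_j=\sum_{\mathbf k}\lambda_j(\mathbf k)E(\mathbf k)\le L$.

Let $\phi_{\mathbf k,t}(z_{\mathbf k})$ be an indicator whose expectation under $\rho_t$ exceeds that under $\mathcal Q\rho_{t-1}$ by $e_t(\mathbf k)$. Put $f_t=\sum_{\mathbf k}\lambda_j(\mathbf k)\phi_{\mathbf k,t}\in[0,1]$. The term $p\delta_{\mathbf1}$ in (6) changes the law of $2^j$ coordinates by at most $2^jp$ in total variation. Thus Lemma 6 gives
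$$\sum_{\mathbf k}\lambda_j(\mathbf k)e_t(\mathbf k)\le2\sqrt{\kappa\operatorname{Var}_{\rho_t}f_t}+\kappa+2^jp .$$
By (8), $\sum_t\operatorname{Var}_{\rho_t}f_t\le C_j\,\Xi X_{j+1}$, where $C_j$ depends only on $j$. Put $a=(\kappa\Xi+p)L$. Summing over $t$, and using Cauchy–Schwarz and $\Xi\ge1$, we obtain
$$X_j/a\le C_j\big(1+\sqrt{X_{j+1}/a}\big).$$
Choose a constant $j^\star$ with $2^{1-j^\star}\le\eta/2$. Starting from $X_{j^\star}/a\le1/p\le H^2$ and iterating down to $j=0$ gives $X_0\le CaH^{\eta/2}$. By (7), the average score is at most $X_0+p\le H^{1+\eta}(\kappa\Xi+p)$. ∎

### C.3 Proof of Theorem 1

For (i), apply Lemma 1 with $\delta=1$ and $x=\log H$. Condition (2) holds because $\beta,\theta<2$.

For (ii), apply Lemma 2 with $K=1$, $\kappa=1/M$, and $\eta/2$ in place of $\eta$. A fixed deterministic policy scores above $H^{1+\eta/2}(L/M+p)$ in all $M$ independent environments with probability at most $e^{-n+o(n)}$. Take a union bound over the $2^n$ deterministic policies, and use Lemma 3 to pass to $\Pi$. ∎

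### C.4 Proof of Theorem 2

**Part (i).** Process the environments in order, with all states initially unclaimed. In environment $i$, set $B_0=\{g\}$. Let $B_{j+1}$ consist of the unclaimed states that have an action leading into $B_j$. Claim these states and assign each such an action. At the end, states that were never claimed take action $1$.

It remains to specify the number of levels. Let $b_j$ be the mass of $B_j$ under the successor law, so $b_0=p$. Given the earlier levels, each unclaimed state joins $B_{j+1}$ independently with probability
$$1-\Big(1-\frac{b_j}{1-b_0-\dots-b_{j-1}}\Big)^2 .$$
By induction, these masses converge in probability to deterministic limits. For each environment, fix in advance the first level whose limiting mass is at least $1/(100M)$, and stop there.

While at most $n/10$ states are claimed, successive limiting masses have ratio in $[1.5,2.1]$. Hence each environment uses $O(\log H)$ levels and claims at most $n/(10M)$ states, which maintains that condition. The output at a state depends only on states reachable from it in a bounded number of steps. So the algorithm is stable and takes time $O_H(n)$.

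Condition on all levels and assigned actions, and let $G_i$ be the union of the levels of environment $i$. In that environment, the successors of states outside $G_i$ are independent and are conditioned only to avoid the levels before the last. Each lands in the last level with probability at least $b-o(1)$, where $b=\max\{p,1/(100M)\}$, and is otherwise uniform outside $G_i$.

Two trajectories of bounded length from independent starts meet each other or themselves outside $G_i$ with probability $o(1)$. Truncation and Chebyshev's inequality therefore give, w.h.p.,
$$R_i(\pi)\ge\gamma^{O(\log H)}\frac{\gamma b}{1-\gamma+\gamma b}-o(1).$$
This implies (i).

**Part (ii).** Put $x=\frac12H^{1+\eta}(1/M+p)$, and suppose (3) fails with probability bounded away from zero along a subsequence. Add the rounding variables $u$ to the seed. By Lemma 3, we obtain a stable algorithm with deterministic outputs that *succeeds*, meaning $R_{\mathcal U}>x$, with probability at least some constant $q>0$.

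Let $Q=2\lceil1/\varrho_n\rceil=o(n)$. Generate $\mathcal U^0,\dots,\mathcal U^Q$ by repeating the redrawing in Definition 1, and let $\pi^t$ be the output on $\mathcal U^t$ with a common seed. Let $\zeta$ be as in Lemma 4 with $r=1/4$. Define $\mathcal E$ as the event that all outputs succeed and consecutive outputs are within distance $\zeta/2$.

We first bound $\Pr[\mathcal E]$ from below. On pairs (instance, seed), the redrawing operator is self-adjoint, positive semidefinite, and preserves constants. So two consecutive outputs both succeed with probability at least $q^2$. Let $\mathcal K$ be this operator with its kernel restricted to pairs of successes whose outputs are within distance $\zeta/2$. It is self-adjoint, and stability gives $\langle1,\mathcal K1\rangle\ge q^2/2$ for large $n$. As $Q$ is even, Jensen's inequality for the spectral measure gives
$$\Pr[\mathcal E]=\langle1,\mathcal K^Q1\rangle\ge(q^2/2)^Q=e^{-o(n)}.\tag{9}$$

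We now bound it from above. Except with probability $e^{-\Omega_H(n)}$, every step redraws at most $\zeta n/2$ states, and at least $n/4$ states are redrawn in total. Let $v^t(s)$ count the redraws of $s$ up to time $t$, and define the selection $y^t(s)=(\pi^t(s),v^t(s))$. For such a schedule, on $\mathcal E$, Lemma 4(a) finds a $1/4$-tree among the $y^t$.

Condition on the schedule $(v^t)$. The successors indexed by environment, state, action, and redraw count are independent. By Lemma 4(c), the number of choices for the times and policies of a tree is at most
$$(Q+1)^{2^D}\,2^n\exp(O(n\log^2H)).$$
Each fixed tree has crowding $O(\log^2H)$. Apply Lemma 2 with $\kappa=\log^3H/M$ and with $\eta/2$ in place of $\eta$. The members of this tree all score above $x$ in all $M$ environments with probability at most $\exp(-n\log^3H+o(n))$. A union bound gives $\Pr[\mathcal E]\le e^{-\Omega_H(n)}$, contradicting (9). ∎

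### C.5 Proof of Corollary 1

The outer bisection only chooses among iterates and restarts from them or from the initial policy. So every iterate arises from the initial policy by gradient steps along one of finitely many index sequences $(i_0,i_1,\dots)$. By Theorem 2(ii) and a union bound, it suffices to show that each fixed sequence defines a stable algorithm.

We induct on its length. Suppose the current policies $\pi,\pi'$ on $\mathcal U,\mathcal U'$ satisfy $d(\pi,\pi')\to0$ in probability. Let $Y$ contain the redrawn states and the states where the policies differ by more than $\sqrt{d(\pi,\pi')}$. Then $|Y|/n\to0$ in probability.

Fix $t$, and let $n_s$ count the states that can reach $s\in[n]$ within $t$ steps in the environment being used. As in Lemma 3, $\mathbb E\sum_sn_s^2=O_H(n)$. By Cauchy–Schwarz, only $o(n)$ states can reach $Y$ within $t$ steps. From every other state, and after either first action, the two processes can be coupled for $t$ steps with probability $1-o(1)$.

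Since $t$ is arbitrary, the discounted occupancy measures $\nu,\nu'$ and the action values $Q,Q'$ satisfy, in probability,
$$\|\nu-\nu'\|_1\to0,\qquad\frac1n\sum_s\max_a|Q(s,a)-Q'(s,a)|\to0 .$$
The policy gradient has entries $H\nu(s)Q(s,a)$. For a uniform state $s$, the variable $n\nu(s)$ has mean at most one and is therefore tight. Since $\alpha=O_H(n)$, the difference between the two gradient steps at $s$ tends to zero in probability. The projection acts separately on each state and is nonexpansive, and policy entries are bounded. This completes the induction.

The suboptimality bound follows from (3) and Theorem 1(i), with $\eta<\min\{\beta,\theta\}-1$. ∎

### C.6 Proof of Theorem 3

We may assume that $\eta$ is small. Put $\epsilon=\eta/5$, $x=H^{1+2\epsilon}p$, and $\delta=H^{3\epsilon-1}pM$. Since $pM\ge1$, condition (2) holds and $1/H\le\delta\le1/4$. Moreover, $x\to0$ as $H$ grows. Lemma 1 therefore gives, w.h.p., a deterministic $\pi_1$ with
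$$d(\pi_1,\pi^\circ)\le\delta,\qquad R_{\mathcal U}(\pi_1)\ge x/2 .$$
Let $\mathcal C$ be the connected component of $\{\pi\in\Pi:R_{\mathcal U}(\pi)\ge x/4\}$ that contains $\pi_1$. It is compact.

**The component is small.** Suppose $\mathcal C$ contains a point at distance at least $\delta$ from $\pi_1$. By connectedness, that point is joined to $\pi_1$ by finite sequences in $\mathcal C$ with arbitrarily short steps. Lemma 4(a) gives a $\delta$-tree in $\mathcal C$ rooted at $\pi_1$.

Round all its members with the same $u$. By Lemma 3 and the slack in Lemma 4(a), some rounding is a $\delta$-tree of deterministic policies, still rooted at $\pi_1$, whose scores all exceed $x/8$.

There are at most $\exp(O(\delta n\log^2H))$ deterministic $\delta$-trees whose root is within distance $\delta$ of $\pi^\circ$. Each has crowding $O(\log^2H/\delta)$. With $\kappa=\delta\log^3H/M$,
$$H^{1+\epsilon}(\kappa\Xi+p)=O(H^{1+\epsilon}p\log^5H)<x/8 .$$
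By Lemma 2, a fixed tree has all scores above $x/8$ with probability at most $\exp(-\delta n\log^3H+o(n))$. Thus w.h.p. no such tree exists, and $\mathcal C$ lies within distance $2\delta\le H^{\eta-1}pM$ of $\pi^\circ$.

**The component contains only poor policies.** At most $\exp(O(\delta n\log H))$ deterministic policies lie within distance $3\delta$ of $\pi^\circ$. Apply Lemma 2 with $K=1$ and $\kappa=\delta\log^2H/M$. By a union bound, w.h.p. all of them satisfy
$$R_{\mathcal U}\le H^{1+\epsilon}(\kappa L+p)\le\tfrac12H^{1+\eta}p .$$
By Lemma 3, every policy in $\mathcal C$ has $R_{\mathcal U}\le H^{1+\eta}p$.

**The local minimum.** Let $\bar\pi$ maximize $R_{\mathcal U}$ over $\mathcal C$. Its score is at least $x/2$, so a sufficiently small ball around it in $\Pi$ lies in $\mathcal C$. Hence $\bar\pi$ is a local minimizer of $\Delta_{b_0}$.

A continuous path from $\bar\pi$ to a better policy must leave $\mathcal C$, so it passes through a policy of score less than $x/4$. At that policy, $\Delta_{b_0}$ exceeds $\Delta_{b_0}(\bar\pi)$ by at least $\frac n{n+1}Hx/4\ge H^2p$. ∎
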